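# Exact linear programming from sampled constraints in linear memory via persistent amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic barrier methods sample one linear inequality at a time and store only a few vectors. Their guarantees deteriorate with the conditioning of the constraints, while the standard polynomial-time methods need memory at least quadratic in the dimension. We show that linear memory and polynomial complexity can be achieved together. Consider a linear program with $d$ variables and $m$ constraints whose entries are $L$-bit integers. Suppose that constraints are sampled uniformly, together with their indices. We solve the program exactly, with probability at least $0.99$, using $O(d(L+\log(md)))$ bits of working memory and $m\cdot\mathrm{poly}(d,L,\log m)$ samples and bit operations. No interior point, margin or regularity constant is assumed. The algorithm never stores its iterate. It keeps $O(d)$ constraint indices, with amplification factors that are powers of two. Given read-only random access instead of samples, it is deterministic and finds an optimal basis in polynomial time and $O(d\log(2mdL))$ bits. For a smooth strongly convex objective with a gradient oracle and a known bound on the solution scale, it yields exactly feasible points that converge linearly. The polynomials have high degree, and no practical efficiency is claimed.

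**AMS subject classifications (2020):** Primary 90C05, 90C15; Secondary 90C25, 90C60, 68Q25.

**Keywords:** Linearly constrained optimization, Constraint sampling, Amplification, Exact feasibility, Space complexity

## 1 Introduction

Constraint sampling lets a stochastic gradient method work with far more inequalities than it can store. Each step reads a random constraint, corrects the iterate, and discards the constraint. Random projections [4, 10], sampled penalties [11], and the relaxed barrier method of Dimitrieski, Cao, and Ebenbauer [7] follow this pattern. In their basic forms they keep a constant number of vectors in $\mathbb R^d$, whatever the number $m$ of constraints.

These methods can be slow to become feasible on ill-conditioned problems. Fillali, Addoune, and Zeghdane [9] respond by amplifying the barrier gradient of a violated constraint. They also suggest giving amplified constraints more attention in later steps; see [15] for related work. The underlying question is whether a method with so little memory can be made insensitive to conditioning. The usual guarantees are polynomial in an inverse margin, a Hoffman constant, or an inverse accuracy. When exact feasibility is required, these quantities can be exponential in $d$, even for small integer data.

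The established remedies need much more memory. Ellipsoid, cutting-plane and rescaling methods store a $d\times d$ matrix. The streaming algorithms of [1, 12] for general linear programs also use at least quadratic space. For general separation oracles there is a real obstruction: with nearly linear memory, the number of queries must grow polynomially in the inverse accuracy [2]; see also [14, 18]. The closest positive result we know is due to Liu, Nguyen, and Yang [13], who solve linear systems in nearly linear space and apply this to approximate linear programming. Exact linear programming faces a further difficulty. A vertex can have on the order of $d^2L$ digits, so even one iterate is too large to store.

In this paper we remove both obstacles for finite systems of sampled constraints. We retain a short list of amplified constraints and let that list define the iterate implicitly. Our contributions are as follows.

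- **Algorithm.** We give a polynomial feasibility method whose state consists of $O(d)$ indices and short numbers (Theorem 1).
- **Complexity.** We solve integer-data linear programs exactly from $m\cdot\mathrm{poly}(d,L,\log m)$ indexed samples, in $O(d(L+\log(md)))$ bits. With random access, $O(d\log(2mdL))$ bits suffice (Theorem 2). To our knowledge, no earlier polynomial-time algorithm for exact linear programming has a subquadratic space bound in $d$, even when $m$ and $2^L$ are polynomial in $d$.
- **Robustness.** For smooth strongly convex objectives with a gradient oracle, we obtain exact feasibility and linear convergence. The contraction factor depends only on the objective (Theorem 3).

Several ingredients come from earlier work. Alternating perceptron steps with rescaling follows Dunagan and Vempala [8]. Our inner loop is close to Chubanov's oracle algorithm [5], and our determinant potential follows Dadush, Végh, and Zambelli [6]. Deleting a constraint of small leverage is Vaidya's idea [17]. Sign computation from residues is classical [3], and residue arithmetic is used to save space in [13]. Our additions are a rescaling method with a short combinatorial state, and a way to test sampled constraints against an iterate that is never written down.

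Section 2 describes the model and the algorithm. Section 3 proves convergence, and Section 4 proves the memory and sample bounds. Section 5 gives applications, and Section 6 concludes. Two detailed derivations appear in the appendices.

## 2 The proposed methodology

### 2.1 Problem formulation and assumptions

We consider

$$\min_{x\in\mathbb R^d} f(x)\quad\text{s.t.}\quad g_j(x):=a_j^Tx+b_j\le0,\qquad j=1,\dots,m, \tag{1}$$

and denote the feasible set by $\mathbb X$. Until Section 5, $f(x)=c^Tx$.

**Assumption 1** (Integer data). The entries of $a_j$, $b_j$ and $c$ are integers of absolute value less than $2^L$, where $L\ge1$. The algorithm is given $m,d,L$ and $c$.

**Assumption 2** (Stochastic sampling). Each sample is a triple $(j,a_j,b_j)$, where $j$ is uniform on $\{1,\dots,m\}$ and independent of the past.

Memory means all readable and writable bits, including those holding the current sample. Random bits can be read only once, and the output tape is write-only. For a failure probability $\delta\in(0,1/2]$, define the word length

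$$w=L+\lceil\log_2(2md/\delta)\rceil.$$

An *optimal basis* is a list of $d$ equations, each of the form $g_j(x)=0$ or $x_i=0$, whose unique solution is optimal for (1).

**Remark 1.** The set $\mathbb X$ may be empty, unbounded, degenerate, or without interior.

### 2.2 Baseline algorithm: Amplified relaxed barrier

Writing $\phi_k$ for the relaxed barrier, the update in [9] is

$$x_{k+1}=x_k-\gamma_k\big(\nabla f_{i_k}(x_k)+A_k\,\phi_k'(g_{j_k}(x_k))\,a_{j_k}\big),$$

where $\nabla f_{i_k}$ is a sampled objective gradient and $A_k=1+\lambda\tanh(\max\{0,g_{j_k}(x_k)\})$.

The factor $A_k$ is bounded, is forgotten after one step, and equals one on $\mathbb X$. For a fixed barrier, the amplified and unamplified mean updates therefore agree on $\mathbb X$. If the unamplified method has no feasible equilibrium, neither does the amplified one. We instead allow large factors and keep them, so that they change the metric of later steps.

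### 2.3 Persistent amplification strategy

We first treat a strict homogeneous system

$$r^Ty>0\quad\text{for every row } r, \tag{2}$$

with finitely many nonzero rows $r\in\mathbb Z^n$. It has *margin at least* $\rho$ if some unit vector $y^*$ satisfies $r^Ty^*\ge\rho\|r\|$ for all rows. Appendix B reduces (1) to such systems.

An *amplified row* is a vector $2^kr$ with $k\in\mathbb Z$. It is stored as the name of $r$ and the exponent $k$. The algorithm keeps a list $W$, initially the $n$ coordinate vectors, to which amplified rows are added. This list defines

$$R=\sum_{v\in W}vv^T,\qquad \|v\|_*=(v^TR^{-1}v)^{1/2}.$$

Set

$$T=288n^3,\qquad \eta=\frac1{nT},\qquad \Theta=\frac{T}{2n}.$$

**Algorithm 1** (Persistent amplification). The input includes a power of two $\rho\le1$. Perform $t_{\max}=8n\log_2(2/\rho)$ rounds, and report "unsolvable" if all of them finish. Each round starts with an empty list $I$ of amplified rows $v$ with coefficients $\xi_v$.

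1. **Test.** Let $z=\sum_{v\in I}\xi_vv$ and $y=R^{-1}z$. Find a row $r$ with $r^Ty\le0$. If there is none, stop and report "solvable".
2. **Amplify.** Choose $k$ with $1\le\|2^kr\|_*<2$. Append $2^kr$ to $I$ with coefficient one.
3. **Reduce.** If $I$ is linearly dependent, choose $\beta\ne0$ with $\sum_v\beta_vv=0$ and $\sum_v\beta_v\ge0$. If $\beta\ge0$, stop and report "unsolvable". Otherwise replace $\xi$ by $\xi+\tau\beta$, for the largest $\tau$ that keeps it nonnegative.
4. **Round.** Round each coefficient down to a multiple of $\eta$, and delete the members with coefficient zero. If all coefficients are less than $\Theta$, return to Step 1.
5. **Retain.** Append to $W$ one $v\in I$ with $\xi_v\ge\Theta$, and update $R$. If now $|W|=4n+1$, delete a member of $W$ with the smallest $v^TR^{-1}v$. This ends the round.

The matrix $R$ and the vectors $z,y$ serve only to describe the method. Section 4 shows how to make every decision without storing them.

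## 3 Theoretical framework and convergence analysis

### 3.1 Preliminaries and Lyapunov function

Let $R_t$ be the matrix after $t$ rounds, so that $R_0$ is the identity. We will see that it remains positive definite. Our Lyapunov function is

$$V_t=\ln\det R_t-t/8.$$

We show that $V_t$ increases by a constant in each round, and that a positive margin bounds it from above.

### 3.2 Bounding the retained row

**Lemma 1.** Suppose that $R$ is positive definite at the start of a round. The round makes at most $T$ tests, and $I$ is linearly independent at each test. If the round retains $v$, then every solution $y^*$ of (2) satisfies

$$(v^Ty^*)^2\le\frac1{8n}\,y^{*T}Ry^*.$$

*Proof.* Appending one vector to an independent list creates at most one dependency, up to scale. Step 3 sets a coefficient in its support to zero. Hence $I$ is independent after Step 4, and at most $n$ positive coefficients are rounded.

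Step 2 increases $\sum_v\xi_v$ by one. Step 3 does not decrease this sum, and Step 4 decreases it by at most $n\eta=1/T$. After $T$ iterations the sum would be at least $T-1\ge n\Theta$. Thus some coefficient reaches $\Theta$ within $T$ iterations, unless the algorithm stops first.

The vector $v'$ appended in Step 2 satisfies $v'^TR^{-1}z\le0$, so

$$\|z+v'\|_*^2\le\|z\|_*^2+4.$$

Step 3 leaves $z$ unchanged, and Step 4 moves it by at most $2n\eta$ in this norm. By induction, after $i\le T$ iterations,

$$\|z\|_*\le2\sqrt i+2n\eta i\le3\sqrt T.$$

Every member of $I$ has positive inner product with $y^*$. For the retained member, therefore,

$$0<\Theta\,v^Ty^*\le z^Ty^*\le3\sqrt T\,(y^{*T}Ry^*)^{1/2}.$$

The claim follows from $9T/\Theta^2=36n^2/T=1/(8n)$. □

### 3.3 Bounding the Lyapunov recurrence

**Lemma 2.** Every completed round satisfies

$$\det R_{t+1}\ge\tfrac32\det R_t,\qquad \tfrac34R_t\preceq R_{t+1}\preceq5R_t. \tag{3}$$

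Moreover, every solution $y^*$ of (2) satisfies

$$y^{*T}R_{t+1}y^*\le\Big(1+\frac1{8n}\Big)y^{*T}R_ty^*. \tag{4}$$

*Proof.* Let $R'=R_t+vv^T$, where $v$ is the retained row. Since $1\le\|v\|_*<2$,

$$\det R'=(1+\|v\|_*^2)\det R_t\ge2\det R_t,\qquad R_t\preceq R'\preceq5R_t.$$

The numbers $u^TR'^{-1}u$, for $u$ in the enlarged list, sum to $n$. A deleted member therefore has $u^TR'^{-1}u\le1/4$. Its deletion multiplies the determinant by at least $3/4$ and leaves a matrix at least $\frac34R'$. This proves (3).

Lemma 1 gives (4) with $R'$ in place of $R_{t+1}$. Deletion can only decrease the quadratic form. □

### 3.4 Main convergence result

**Theorem 1** (Finite convergence with a short state). Algorithm 1 reports "solvable" if (2) has margin at least $\rho$, and "unsolvable" if (2) has no solution. It makes $O(n^4\log(2/\rho))$ tests. Its lists contain $O(n)$ members, and every exponent satisfies

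$$|k|\le2t_{\max}+\log_2\max_r\|r\|+1.$$

*Proof.* The answer "solvable" is given only at a solution. The stop in Step 3 occurs only when a nontrivial nonnegative combination of rows vanishes, which excludes a solution.

Suppose that the unit vector $y^*$ has margin at least $\rho$. Put $G_t=(1+1/(8n))^t$. By (4), $y^{*T}R_ty^*\le G_t$. Each amplified row $v\in W$ thus satisfies

$$\rho\|v\|\le v^Ty^*\le\sqrt{G_t}.$$

The bound $\|v\|\le\sqrt{G_t}/\rho$ also holds for the coordinate vectors. Since $|W|\le4n$, the arithmetic–geometric mean inequality gives

$$\det R_t\le(\operatorname{tr}R_t/n)^n\le(4/\rho^2)^ne^{t/8}.$$

Hence $V_t\le2n\ln(2/\rho)$. On the other hand, $V_0=0$, and (3) gives

$$V_{t+1}-V_t\ge\ln\tfrac32-\tfrac18>\tfrac14.$$

Fewer than $t_{\max}$ rounds can finish, so the algorithm reports "solvable".

Lemma 1 bounds the number of tests by $Tt_{\max}$. Finally, whether or not (2) is solvable, (3) implies

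$$5^{-t/2}\|r\|\le\|r\|_*\le(4/3)^{t/2}\|r\|.$$

Together with $\|r\|\ge1$, this bounds the exponents. □

## 4 Complexity analysis: An implicit arithmetic approach

### 4.1 Preliminaries and key lemmas

From now on, *polynomial* means at most $(dw)^{O(1)}$, with absolute constants. We consider linear programs with $D=O(d)$ variables and $M$ numbered rows. We require that $\log M=O(w)$ and that all entries are integers with $O(w)$ bits.

A *fetch* returns a prescribed entry of the program modulo a prescribed prime. A computation is *light* if it uses polynomially many bit operations and fetches, and $O(d\log(Mdw))$ bits besides those used inside a fetch. Light computations nested to a bounded depth are light.

Fix $p_0=O(d)$ larger than the order of every square matrix used below. An integer is *implicit* if its length has a known polynomial bound and a light computation gives its residue modulo any polynomial-size prime above $p_0$. A vector, matrix or indexed family is implicit if one light computation serves all its entries. An implicit integer need not fit in memory.

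**Lemma 3** (Implicit arithmetic).

1. Sums and products of polynomial-size implicit families are implicit. So are $2^k$, for a stored polynomial $k\ge0$, and the determinant of an implicit matrix of order less than $p_0$.
2. Let $P$ be the product of the first $H$ primes above $p_0$, where $H$ is polynomial. For implicit $X$ and $b=O(w)$, a light computation with $O(b)$ additional bits finds $X/P$ modulo one, with error at most $2^{-b}$.
3. The sign of an implicit integer, including zero, can be found by a light computation.

The proof is in Appendix A.

**Lemma 4.** Suppose that $n=O(d)$, that $\log(1/\rho)$ is polynomial, and that the rows of (2) are implicit and have names of $O(\log(Mdw))$ bits. Then Algorithm 1 is light, apart from the searches for violated rows. Each test point is a positive multiple of an implicit vector.

*Proof.* By Theorem 1, the exponents and the number of steps are polynomial. At a test, each coefficient is a multiple of $\eta$ below $\Theta$, so it takes $O(\log(2n))$ bits. Thus both lists fit in the allowed space.

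Multiply all listed vectors by a common power of two to make them integral. This does not change their norms $\|\cdot\|_*$. By Lemma 3, $R$, $\det R$, $\operatorname{adj}R$ and $z/\eta$ are then implicit. The test point is a positive multiple of $(\operatorname{adj}R)z/\eta$. The identity

$$\|v\|_*^2=v^T(\operatorname{adj}R)v/\det R$$

reduces the choices in Steps 2 and 5 to polynomially many sign tests.

In Step 3, dependence is detected by the determinant of the Gram matrix of $I$. If this determinant vanishes, the adjugate column belonging to the new member is a dependency. It is nonzero because the previous list was independent. The updated coefficients are ratios of implicit integers. Sign tests choose the orientation of $\beta$, find $\tau$, compare each coefficient with $\Theta$, and round it. A coefficient of at least $\Theta$ ends the round and need not be stored.

Every computation starts from the original rows and the current lists. The depth of nesting therefore does not grow with the number of steps. □

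For a program with rows $a_\nu^Tx+b_\nu\le0$, a *scan* receives an implicit vector $(x,s,u)$ with $s>0$. It returns the least index $\nu$ with

$$a_\nu^Tx+b_\nu s\ge u, \tag{5}$$

or reports that there is none.

**Proposition 1** (Optimization from scans). Suppose that every coordinate is bounded below on the feasible set of the program. A light computation with polynomially many scans either correctly reports that the program is infeasible or unbounded, or finds $D$ independent rows whose equalities define an optimal solution.

The proof is in Appendix B.

### 4.2 Testing sampled constraints

A *sweep* is a sequence of samples that contains every constraint. One sweep implements a fetch. A separate sign test for each constraint would make a scan cost at least $m$ sweeps, and hence at least $m^2$ samples. The next lemma tests all constraints together.

**Lemma 5.** Let $\varepsilon_0\le1/16$ be a power of two with $\log(1/\varepsilon_0)=O(w)$. A scan of the $m$ constraints in (1) can be performed with $O(dw)$ bits and polynomially many sweeps. Its error probability is at most $m\varepsilon_0$ times a polynomial.

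*Proof.* Put

$$\hat r_j=(-a_j,-b_j,1),\qquad \hat y=(2x,2s,2u-1),\qquad X_j=\hat r_j^T\hat y.$$

Each $X_j$ is odd, and (5) holds exactly when $X_j<0$. Using the known length bounds, choose $P$ as in Lemma 3 so large that $\alpha_j=X_j/P$ satisfies

$$1/P\le|\alpha_j|\le\varepsilon_0\quad\text{for all }j.$$

Take a polynomial $k_{\max}\ge\log_2P$. For each $k=0,\dots,k_{\max}$, draw a fresh integer $q$ uniformly from $[2^k,2^{k+1})$. Compute a vector $\psi$ approximating $q\hat y/P$ modulo one, accurately enough that

$$\hat r_j^T\psi\equiv q\alpha_j+e_j\pmod1,\qquad |e_j|\le\varepsilon_0/4\quad\text{for all }j.$$

To do this, generate the binary digits of $q$ one at a time. Whenever digit $i$ is one, use Lemma 3 to add $2^i\hat y/P$ modulo one to $\psi$. Thus $q$ is never stored. Since $\hat r_j$ is integral and $\|\hat r_j\|_1\le(d+2)2^L$, it suffices to keep $O(w)$ bits per coordinate.

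Now make one sweep, and *flag* $j$ if $\hat r_j^T\psi$ lies in $[-5\varepsilon_0,-\varepsilon_0/2]$ modulo one. Keep only the least index flagged over all values of $k$, and return it.

If $X_j<0$, some $k\le k_{\max}$ satisfies $\varepsilon_0\le2^k|\alpha_j|<2\varepsilon_0$. For that $k$ we have $q\alpha_j\in(-4\varepsilon_0,-\varepsilon_0]$, so $j$ is flagged.

If $X_j>0$, a flag requires $q\alpha_j\in[i-6\varepsilon_0,i)$ for some integer $i\ge1$. Then

$$i/2\le i-6\varepsilon_0<2^{k+1}\alpha_j,$$

so there are at most $2^{k+2}\alpha_j$ possible values of $i$. Each allows at most $6\varepsilon_0/\alpha_j+1\le7\varepsilon_0/\alpha_j$ values of $q$. The probability of this false flag is at most $28\varepsilon_0$. A union bound over $j$ and $k$ completes the proof. □

### 4.3 Main complexity result

**Theorem 2** (Exact linear programming in linear memory). Let Assumption 1 hold and let $f(x)=c^Tx$.

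1. Under Assumption 2, there is an algorithm that uses $O(dw)$ bits of memory and $m(dw)^{O(1)}$ samples and bit operations. With probability at least $1-\delta$, it correctly reports that (1) is infeasible or unbounded, or finds an optimal basis and prints the corresponding exact rational solution.
2. The same conclusion holds with $(dw)^{O(1)}$ passes over the indexed constraints, in any order, in place of samples.
3. With read-only random access to the data, a deterministic algorithm reports infeasibility or unboundedness, or finds an optimal basis. It uses $O(d\log(2mdL))$ bits and $m\cdot\mathrm{poly}(d,L,\log m)$ bit operations.

*Proof.* Write $x=x^+-x^-$, and append the $2d$ inequalities $x^\pm\ge0$. Proposition 1 applies to this program with $D=2d$. A scan first treats the original constraints at $x^+-x^-$, and then tests the appended rows by Lemma 3.

Suppose that the proposition returns $2d$ independent equations. For each $i$, they include $x_i^+=0$ or $x_i^-=0$, since otherwise both variables could be increased equally. Keep the equations that come from (1), and add $x_i=0$ whenever both sign equations occur. This gives $d$ equations. Each of their solutions lifts to a solution of the $2d$ equations, so they form an optimal basis.

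For part 1, let $C$ be a large absolute constant. Use $Cmw$ fresh samples for each sweep, and apply Lemma 5 with $\varepsilon_0=2^{-Cw}$. Such a block of samples misses some constraint with probability at most $me^{-Cw}$. Until the first error, the number of sweeps is at most $(Cdw)^{C_0}$, where $C_0$ is an absolute constant independent of $C$. The total error probability is therefore at most

$$m(Cdw)^{C_0}\big(e^{-Cw}+28\cdot2^{-Cw}\big).$$

Since $2^w\ge\max\{2md/\delta,w\}$, this is at most $\delta$ for sufficiently large $C$. The algorithm aborts if it exceeds its resource bounds. Those bounds are as claimed because $\log(Mdw)=O(w)$.

By Cramer's rule, each coordinate of the solution is a ratio of two implicit determinants with $O(dw)$ bits. Recover them by bisection with sign tests, print them, and reuse the space for the next coordinate.

For part 2, use a pass for each sweep. For part 3, take $\delta=1/2$ in the definition of $w$. Implement a fetch by reading the input digits modulo the prime, and a scan by $M$ successive sign tests. No randomness is used, and the space is $O(d\log(Mdw))=O(d\log(2mdL))$. □

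**Remark 2.** One sample occupies about $dL$ bits, and naming $d$ of the $m$ constraints can require $d\log_2(m/d)$ bits. For $m\ge d^2$ and fixed $\delta$, part 1 is thus within a constant factor of the space needed to hold one sample and one basis. We do not prove a lower bound for algorithms that avoid holding these objects.

The theorem is consistent with the oracle lower bounds in [2, 14, 18]. A general oracle does not let an algorithm retrieve an earlier answer from a short name, whereas a sampled constraint eventually returns with its index.

## 5 Applications

### 5.1 Smooth strongly convex objectives

We now return to the objectives considered in [7, 9].

**Assumption 3** (Objective). The set $\mathbb X$ is nonempty, and $f$ is $\mu$-strongly convex and $L_f$-smooth on $\mathbb R^d$. Let $x^*$ solve (1). We are given $\kappa=L_f/\mu$ and a number $\Lambda\ge1$ with

$$\|x^*\|+\|\nabla f(x^*)\|/L_f\le\Lambda.$$

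At a dyadic point $x$, an oracle returns $x-\nabla f(x)/L_f$ to a requested number of binary places. The oracle's internal work is not counted.

**Theorem 3** (Linear convergence with exact feasibility). Suppose that the constraints satisfy Assumptions 1 and 2 and that Assumption 3 holds. For $0<\varepsilon\le1$, put

$$\bar w=L+\Big\lceil\log_2\frac{2md\kappa\Lambda}{\varepsilon\delta}\Big\rceil.$$

There is an algorithm that uses $\lceil\kappa\ln(2\Lambda/\varepsilon)\rceil$ oracle calls, $O(d\bar w)$ bits and $m\kappa(d\bar w)^{O(1)}$ samples. With probability at least $1-\delta$, it prints a rational point $\hat x\in\mathbb X$ with $\|\hat x-x^*\|\le\varepsilon$.

*Proof.* Let $\Pi$ denote projection onto $\mathbb X$. Let $h$ be the largest power of two not exceeding $\varepsilon/(5\kappa d)$, and let $Q=\lceil2\Lambda/h\rceil$.

*Step 1: Approximate projection.* Suppose that $z\in h\mathbb Z^d$ and $\|z-x^*\|\le2\Lambda$. Writing $\zeta_i=(x_i-z_i)/h$, consider

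$$\min_{x,\sigma}\sum_i\sigma_i\quad\text{s.t.}\quad x\in\mathbb X,\quad|\zeta_i|\le Q,\quad\sigma_i\ge2q\zeta_i-q^2\quad(q\in\mathbb Z,\ |q|\le Q). \tag{6}$$

The point $\Pi z$ satisfies the box constraints. For $|\zeta|\le Q$, the maximum of $2q\zeta-q^2$ lies between $\zeta^2-1/4$ and $\zeta^2$. An optimal $\tilde x$ for (6) therefore belongs to $\mathbb X$ and satisfies

$$\|\tilde x-\Pi z\|^2\le\|\tilde x-z\|^2-\|\Pi z-z\|^2\le h^2d/4.$$

*Step 2: Solving (6).* Its entries and row indices have $O(\bar w)$ bits, and all its variables are bounded below. List the sampled rows first, then the box rows, and then the tangent rows in order of $(i,q)$. Lemma 5 scans the sampled rows, and sign tests scan the box rows.

For fixed $i$ and $s>0$, the left side of (5) for the tangent rows is concave in $q$. Bisection on consecutive differences finds its maximum. A second bisection finds the first $q$ satisfying (5), if one exists. Hence Proposition 1 solves (6) within the bounds of Theorem 2, part 1, with word length $\bar w$.

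*Step 3: The recurrence.* Start from $x_0=0$. Obtain $z_k\in h\mathbb Z^d$ within $h\sqrt d$ of $x_k-\nabla f(x_k)/L_f$. Let $\tilde x_{k+1}$ solve (6) for $z_k$. Round it coordinatewise to $x_{k+1}\in h\mathbb Z^d$, using sign tests.

The map $x\mapsto x-\nabla f(x)/L_f$ is a $(1-1/\kappa)$-contraction. So is its composition with $\Pi$, which fixes $x^*$. Each step differs from this composition by at most $\frac52h\sqrt d\le\varepsilon/(2\kappa)$. Consequently both $x_k$ and $\tilde x_k$ lie within

$$(1-1/\kappa)^k\|x^*\|+\varepsilon/2$$

of $x^*$. This also gives $\|z_k-x^*\|\le\Lambda+\varepsilon/2+h\sqrt d\le2\Lambda$, so Step 1 applies at every iteration by induction.

Print $\tilde x_K$ for $K=\lceil\kappa\ln(2\Lambda/\varepsilon)\rceil$. Since $\log K=O(\bar w)$, each call may be assigned failure probability $\delta/K$ without changing the resource bounds. □

### 5.2 Application to classification

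In the hard-margin stress test of [9], feasibility means that every example satisfies $y_i(\omega^Tx_i+\omega_0)\ge1$. For $L$-bit integer features, Theorem 2 with $c=0$ decides whether such a classifier exists, and prints one if it does. It uses $O(d)$ words of working memory and $m\cdot\mathrm{poly}(d,L,\log m)$ sampled examples for fixed failure probability. These bounds hold even when the margin is exponentially small in $d$.

## 6 Conclusion

For finitely many linear constraints with integer data, two conclusions follow.

1. **Sampling can be made insensitive to conditioning in linear memory.** Exact feasibility and exact linear optimization need only $m\cdot\mathrm{poly}(d,L,\log m)$ indexed samples.
2. **Amplified constraints can replace the iterate.** A list of $O(d)$ indices and short numbers carries enough information for polynomial-time linear programming.

### Future work

- **Smaller exponents.** Repeated recomputation gives polynomials of high degree. The best sample bound in linear memory is not determined here.
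- **Inexact data.** Our arithmetic requires a constraint to be identical each time it returns. A numerically stable variant would need further ideas.
- **Exact quadratic programming.** In Theorem 3, memory grows with $\log(1/\varepsilon)$. We do not know whether the optimal active set of a convex quadratic program can be described and found within the space of Theorem 2.

## Appendix A: Detailed derivation of the implicit arithmetic (Lemma 3)

**Step 1: Sums, products and determinants.** Sums, products and powers can be accumulated modulo $p$, one term at a time.

Let $Z$ be an implicit matrix of order $k<p_0<p$. Compute

$$t_i=\operatorname{tr}Z^i=\sum_le_l^TZ^ie_l\pmod p,\qquad i=1,\dots,k,$$

by repeated matrix–vector multiplication, recomputing entries of $Z$ when needed. Starting from $s_0=1$, Newton's identities

$$i\,s_i=\sum_{l=1}^i(-1)^{l-1}s_{i-l}t_l$$

give $s_k=\det Z$ modulo $p$. The divisions are valid because $p>k$. Only $O(k)$ residues are stored. Hadamard's inequality gives a polynomial bound on the length of $\det Z$.

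**Step 2: Fractions modulo one.** By Chebyshev's prime bounds, the factors of $P$ have polynomial size. They can be enumerated by trial division whenever needed. For each such prime, compute

$$u_p=X\,(P/p)^{-1}\bmod p.$$

The Chinese remainder theorem gives

$$X/P\equiv\sum_{p\mid P}u_p/p\pmod1.$$

Add these fractions one at a time modulo one, keeping $b+\lceil\log_2H\rceil$ binary places. The total error is at most $2^{-b}$.

**Step 3: Signs.** Choose $P\ge8|X|$ from the known length bound. For $k=0,1,\dots$, compute $2^kX/P$ modulo one with error at most $1/64$, and represent the result in $[-1/2,1/2)$. Stop when its absolute value is at least $1/16$.

By induction, $|2^kX/P|<1/4$ up to and including the stopping step. Thus no wraparound has occurred, and the computed sign is the sign of $X$. If $X\ne0$, the procedure stops before $2^k\ge P$. If it has not stopped by then, $X=0$. □

## Appendix B: Detailed derivation of optimization from scans (Proposition 1)

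Write $g_\nu(x)=a_\nu^Tx+b_\nu$ for the rows. We use Farkas' lemma, linear programming duality, Carathéodory's theorem, and the usual determinant bounds; see [16].

### B.1 Step 1: Deciding feasibility

Consider a system consisting of rows $1,\dots,J$, of $O(d)$ further rows listed by index, and of at most one additional inequality with implicit coefficients. A listed row may be imposed as an equality by including its negative.

Let $\Delta\ge1$ bound all subdeterminants of the augmented matrix, and let $\Gamma\ge(D+2)\Delta$ be a power of two. Hadamard's inequality supplies such bounds with polynomial logarithms. Consider the strict system in $(x,s,u)$:

$$u>0,\qquad s-\Gamma u>0,\qquad u-a_\nu^Tx-b_\nu s>0\quad\text{for every row of the system}. \tag{7}$$

If the original system is feasible, it has a solution with $\|x\|_\infty\le\Delta$. The vector $(x,1,1/(2\Gamma))$ has norm at most $\Gamma$ and gives every left side in (7) a value of at least $1/(2\Gamma)$. The rows of (7) have norm at most $2\Gamma$. Hence (7) has margin at least $\rho=1/(4\Gamma^3)$.

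If the original system is infeasible, there is an integer Farkas vector $\lambda\ge0$ with at most $D+1$ nonzero entries, each at most $\Delta$, such that

$$\sum_\nu\lambda_\nu a_\nu=0,\qquad\sum_\nu\lambda_\nu b_\nu\ge1.$$

Summing the corresponding rows of (7) gives $s<\Gamma u$, a contradiction.

Thus Algorithm 1 decides feasibility exactly. At each test, first check $u>0$, $s>\Gamma u$, the listed rows and the additional row by sign tests. If they all hold, then $s>0$, and one scan checks rows $1,\dots,J$. By Lemma 4, the decision is light apart from polynomially many scans.

We first apply this test to the whole program. From now on we may assume that it is feasible.

### B.2 Step 2: Extracting a short certificate

Let $E$ be a set of independent rows that are simultaneously tight at some feasible point. Let $c'$ be the objective vector or a coordinate vector. For a set $B$ of rows, define

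$$v(B)=\inf\{c'^Tx:\ g_\nu(x)=0\ (\nu\in E),\ \ g_\nu(x)\le0\ (\nu\in B)\},$$

and put $v^*=v(\{1,\dots,M\})$. Let $\tau$ be a ratio of implicit integers. For $|B|=O(d)$, Step 1 decides whether $v(B\cup\{1,\dots,J\})>\tau$, by adding the inequality $c'^Tx\le\tau$.

Suppose that $\tau<v^*$. Start with $B=\emptyset$, and find by bisection the least $J\ge0$ with

$$v(B\cup\{1,\dots,J\})>\tau.$$

If $J=0$, stop. Otherwise add $J$ to $B$ and repeat.

The added indices strictly decrease. The final $B$ is inclusion-minimal subject to $v(B)>\tau$. Indeed, deleting an added index $J$ leaves a subset of the indices added earlier together with $\{1,\dots,J-1\}$, and that set failed the test.

By duality and Carathéodory's theorem, applied modulo the span of $E$, there are optimal multipliers whose support in $B$ is independent together with $E$. This support has the same value as $B$, so minimality forces it to equal $B$. Hence $E\cup B$ is independent, and

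$$c'^Tx=v(B)-\sum_{\nu\in B}\lambda_\nu g_\nu(x)-\sum_{\nu\in E}\mu_\nu g_\nu(x),\qquad\lambda_\nu>0, \tag{8}$$

identically in $x$. In particular, the procedure adds at most $D$ indices.

Let $Z$ and $b$ be the coefficient matrix and constants of the rows in $E\cup B$. By (8),

$$v(B)=-c'^TZ^T(ZZ^T)^{-1}b,$$

with value zero if $E\cup B$ is empty. Thus $v(B)$ is a ratio of implicit integers computed directly from the program's rows. Its description does not involve $\tau$.

### B.3 Step 3: Finding the optimal value

There is a known power of two $\Delta_0=2^{O(dw)}$ such that every finite value $v(B)$ has numerator and denominator at most $\Delta_0$ in absolute value. If $v^*\le-2\Delta_0$, then $v^*=-\infty$. Otherwise Step 2 with $\tau=-2\Delta_0$ gives a set $B$ with $v^*-v(B)\le2\Delta_0$.

For $k=\log_2\Delta_0$ down to $-2\log_2\Delta_0-1$, put $\tau=v(B)+2^k$. If $\tau<v^*$, replace $B$ by the set from Step 2, keeping the old set until the new one is complete. By induction, $v^*-v(B)\le2^k$ after step $k$.

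Distinct finite values differ by at least $\Delta_0^{-2}$, so finally $v(B)=v^*$. Each level $\tau$ is stored as $O(d)$ indices and one exponent. The depth of nesting therefore stays bounded.

### B.4 Step 4: Reaching a vertex

Begin with $E=\emptyset$. Apply Step 3 successively to the objective and to the $D$ coordinate vectors, replacing $E$ by $E\cup B$ after each application. Only the first value can be $-\infty$, and in that case the program is unbounded.

By (8), the new equalities select exactly the minimizers on the current face. They remain independent, and their rows span every objective already processed. At the end, $E$ therefore consists of $D$ independent rows. Their unique common solution is feasible and optimal. □
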